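# Low-rank plus sparse compression of butterfly matrices and resolved high-frequency kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "low-rank plus sparse" format is studied for matrices of wave problems, whose numerical rank can be proportional to their order $N$. Consider a product of $T$ matrices over any field, each block-diagonal up to permutations, with arbitrary blocks of size at most $b$. For fixed $T$ and $\varepsilon>0$, the product is shown to be a matrix of rank $O(N^{1-\delta})$, $\delta=\delta(T,\varepsilon)>0$, plus a matrix with at most $bN^\varepsilon$ nonzero elements in each row and column. Consequently, every butterfly matrix with bounded block ranks has such a decomposition with $O(N^\varepsilon)$ nonzero elements per row and column. The same holds, with any inverse polynomial accuracy, for two classes of kernel matrices: smooth oscillatory kernels of frequency at most $N^{1/\nu}$ on arbitrary points of a $\nu$-dimensional cube, and the Helmholtz kernel with wavenumber at most $\sqrt N$ on points of bounded density on a piecewise smooth surface. These two classes can be stored in the format with $O(N^{1.94})$ and $O(N^{1.95})$ parameters, respectively. The results are asymptotic.

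**Keywords** Low rank plus sparse · Matrix completion · Matrix rigidity · Butterfly factorization · Helmholtz equation

**Mathematics Subject Classification** 15A83 · 65F55 · 65R20

## 1 Introduction

A low-rank plus sparse approximation replaces a matrix $A$ by a sum $L+S$, where $L$ has small rank and $S$ has few nonzero elements [1, 2]. In the language of matrix completion, a small set of elements is declared erroneous, and the remaining ones are completed to a matrix of small rank.

Petrov and Zamarashkin [1] proposed an iterative method for this problem and used it to compress blocks of a discretized scattering problem. Their analysis assumes that the decomposition exists. This leaves a basic question: do the matrices of wave problems have such decompositions when the frequency grows together with the matrix order $N$?

Neither term is sufficient alone. The elements of these matrices do not decay, and their numerical rank grows polynomially with the frequency [3]. The model example is the Fourier matrix, in which all elements have equal modulus and all singular values are equal. The usual tool for such matrices is the butterfly factorization [4–6], which is a *product* of sparse matrices.

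The existence of a decomposition into a *sum* is studied under the name of matrix rigidity. Valiant [7] obtained rank $O(N/\log\log N)$, with $N^\varepsilon$ changes per row, for every matrix computed by a linear circuit of size $O(N)$ and depth $O(\log N)$. A butterfly has about $N\log N$ edges, so it is not covered.

Later decompositions rely on special algebraic structure. Rank $N^{1-\delta}$ is known for Walsh–Hadamard matrices [8] and for Kronecker products of small matrices [9, 10]. Rank $N/\exp((\log N)^c)$, with a small $c>0$, was obtained for Fourier and Toeplitz matrices in [11]. Recent papers [12, 13] approximate the Fourier system in norms weaker than the Euclidean one, the latter with a power saving in the rank. These results do not treat butterflies with arbitrary weights or kernels on curved surfaces.

This paper shows that no algebraic structure is needed. Let $A_1,\dots,A_T$ have order at most $N$, and let each be block-diagonal, with blocks of size at most $b$, after its own permutations of rows and columns. The product can have $\min(b^T,N)$ nonzero elements in a row. Theorem 3.1 states that for fixed $T$ and $\varepsilon$ there is $\delta>0$ with

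$$
A_1\cdots A_T=L+S,\qquad \operatorname{rank}L=O(N^{1-\delta}),
$$

where $S$ has at most $bN^\varepsilon$ nonzero elements in each row and column. Up to a low-rank term, the product is thus almost as sparse as a single factor. The dependence on $b$ is optimal.

By grouping consecutive layers, one can apply the theorem to the graph of the fast Fourier transform with arbitrary weights. It also gives a positive answer to the question above when the discretization resolves the wavelength (Theorems 5.1 and 5.2).

The second section recalls the standard tools. In the third section, a decomposition of the transposition operator is constructed and the theorem on products is proved. The fourth section treats matrices with low-rank blocks. The fifth section applies the results to oscillatory kernels and to the Helmholtz equation.

## 2 Required concepts

The spectral norm is denoted by $\|\cdot\|_2$, and the largest modulus of an element by $\|\cdot\|_C$. Two matrices are *within $e$* of each other if their difference has $C$-norm at most $e$.

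Let $H$ be the binary entropy function. The following standard inequalities hold for $0<\alpha\le 1/2$:

$$
\sum_{i\le\alpha w}\binom wi\le 2^{wH(\alpha)},\qquad
2H\Big(\frac{1-\alpha}2\Big)\le 2-\alpha^2,\qquad \alpha\le H(\alpha). \tag{1}
$$

### 2.1 Low-rank plus sparse format

**Definition 2.1** A matrix is *$s$-sparse* if each row and each column contains at most $s$ nonzero elements. A *$(\rho,s)$-decomposition* of $A$ is an equality $A=L+S$ with $\operatorname{rank}L\le\rho$ and an $s$-sparse $S$.

The next observation is common in the study of rigidity [10, 11].

**Lemma 2.1** (Replacement of factors) *For matrices of matching sizes,*

$$
\operatorname{rank}(A_1\cdots A_m-S_1\cdots S_m)\le\sum_{j=1}^m\operatorname{rank}(A_j-S_j).
$$

*Proof* The difference equals $\sum_j S_1\cdots S_{j-1}(A_j-S_j)A_{j+1}\cdots A_m$. □

### 2.2 Blocks and permutations

**Definition 2.2** A matrix is a *$b$-block matrix* if permutations of its rows and columns make it block-diagonal, with blocks that have at most $b$ rows and at most $b$ columns. Rectangular blocks and additional zero rows and columns are allowed.

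Suppose that the indices of a square matrix are divided into groups. Its *block degree* is the largest number of nonzero blocks in a block row or block column. For a fixed grouping, the block degree of a product is at most the product of the block degrees.

Permutations will be factored by the classical Clos–Beneš construction [14].

**Lemma 2.2** (Routing) *Every permutation $\pi$ of a finite set $X_0\times\dots\times X_\ell$ is a composition of $2\ell+1$ permutations that change only the coordinate $\ell,\dots,1,0,1,\dots,\ell$, respectively. The change may depend on all coordinates.*

*Proof* The case $\ell=0$ is trivial. Otherwise write the set as $Y\times X_\ell$. Form a bipartite multigraph on two copies of $Y$, with one edge from $y$ to $y'$ for each relation $\pi(y,x)=(y',x')$. It is $|X_\ell|$-regular, so by König's theorem it has a proper edge colouring with colours $c\in X_\ell$. Each of the three steps

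$$
(y,x)\mapsto(y,c)\mapsto(y',c)\mapsto(y',x')
$$

is then a permutation. For each fixed $c$, the middle step permutes $Y$. Apply induction to all these permutations of $Y$ simultaneously. □

### 2.3 Skeleton rows

The following form of the maximal volume principle [15] will be used.

**Lemma 2.3** (Skeleton rows) *Let a complex matrix $A$ be within $e$ of a matrix of rank at most $r$. Then there are a set $R$ of at most $r$ rows and a matrix $W$ with $\|W\|_C\le1$ such that*

$$
\|A-WA_R\|_C\le(r+1)e,
$$

*where $A_R$ is the submatrix formed by the rows in $R$.*

*Proof* Write $A=UV^T+E$, where $\|E\|_C\le e$ and $U$ has full column rank, at most $r$. Choose a square submatrix $U_R$ with the largest modulus of the determinant, and put $W=UU_R^{-1}$. Cramer's rule gives $\|W\|_C\le1$, and $A-WA_R=E-WE_R$. If the approximating matrix is zero, take $R$ empty. □

## 3 Products of block-diagonal matrices

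Matrices that are block-diagonal for the same grouping can be multiplied without fill-in. All fill-in in a product of $b$-block matrices therefore comes from the permutations between the factors. It will be shown that, up to a low-rank term, these permutations mix the groups only slightly.

### 3.1 The transposition operator

Let $q=2^w$, $w\ge1$. Let $\Pi_q$ be the permutation matrix of the map $(u,v)\mapsto(v,u)$ on pairs of $w$-bit strings. Group the pairs by the value of $v$. Every block of $\Pi_q$ is then nonzero, so its block degree is $q$.

The next proof combines two known devices. Pairs are classified by their sum, as in the work of Alon, Moitra and Sudakov on induced matchings [16]. Parity is then interpolated on a central interval, as in the work of Alman and Williams [8].

**Lemma 3.1** (Transposition) *For every $0<\alpha\le1/2$ there is an integer matrix $Z_q$ of block degree at most $q^{H(\alpha)}$ such that*

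$$
\operatorname{rank}(\Pi_q-Z_q)\le 2q^{2H((1-\alpha)/2)}\le 2q^{2-\alpha^2},\qquad
\|Z_q\|_2\le q^{3H(\alpha)}.
$$

*The rank bound holds over every field.*

*Proof* Put $d=\lfloor\alpha w\rfloor$. Divide the pairs into classes by the integer vector $u+v$. The matrix $\Pi_q$ preserves each class. The matrix $Z_q$ will be defined on each class separately, with zeros between different classes.

Consider a class in which $u$ and $v$ differ at $m$ positions. Let $\sigma_1,\dots,\sigma_m$ be the permutation matrices that exchange the bits of $u$ and $v$ at one of these positions. The class is a cube $\{0,1\}^m$, and the $\sigma_i$ are its coordinate flips. Hence the symmetric matrix

$$
\Delta=\sum_{i=1}^m\frac{I-\sigma_i}2
$$

has the eigenvalues $j=0,\dots,m$ with multiplicities $\binom mj$. On the corresponding eigenspace, $\Pi_q=\sigma_1\cdots\sigma_m$ acts as $(-1)^j$.

Put $j_0=\lceil(m-d)/2\rceil$ and

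$$
f(z)=(-1)^{j_0}\sum_{i=0}^d(-2)^i\binom{z-j_0}{i}.
$$

By the binomial theorem, $f(j)=(-1)^j$ for the integers $j_0\le j\le j_0+d$. Define $Z_q=f(\Delta)$ on this class.

*Block degree.* The matrix $f(\Delta)$ is a linear combination of products of at most $d$ flips. It can connect $(u,v)$ with $(u',v')$ only if $v$ and $v'$ differ in at most $d$ bits. By (1), the block degree is at most $q^{H(\alpha)}$.

*Rank.* If an integer $j$ lies outside $[j_0,j_0+d]$, then $|2j-m|\ge d+1>\alpha w$. Let $|u|$ be the number of ones in $u$. The class contains exactly $\binom mj$ pairs with $|u|-|v|=2j-m$. Summation over the classes gives

$$
\operatorname{rank}(\Pi_q-Z_q)\le\#\{(u,v):\ \big||u|-|v|\big|>\alpha w\}
\le2\sum_{i\le(1-\alpha)w}\binom{2w}i.
$$

The last inequality holds because $|u|+w-|v|$ is the number of ones in the $2w$-bit string formed by $u$ and the complement of $v$. The rank bound over $\mathbb Q$ now follows from (1).

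*Norm.* For $0\le j\le m$ we have $|j-j_0|\le w$, so $\big|\binom{j-j_0}i\big|\le\binom{2w}i$ for $i\le d$. Therefore

$$
\|f(\Delta)\|_2=\max_j|f(j)|\le2^{d}\sum_{i\le d}\binom{2w}i\le2^{\alpha w+2wH(\alpha/2)}\le q^{3H(\alpha)}.
$$

*Integrality.* The matrices $(I-\sigma_i)/2$ are commuting projectors, so $\binom\Delta l$ is the sum of all products of $l$ distinct ones. Thus $2^l\binom\Delta l$ is an integer matrix. The identity

$$
\binom{\Delta-j_0}i=\sum_{l\le i}\binom{-j_0}{i-l}\binom\Delta l
$$

shows that $f(\Delta)$ is an integer matrix too. Finally, the rank of an integer matrix over any field is at most its rank over $\mathbb Q$. □

### 3.2 Decomposition of a product

In the next proof, one coordinate of the index serves as a workspace, and every dense operation is moved there by transpositions. The size of the workspace then enters the sparsity bound only once.

**Theorem 3.1** (Products of block matrices) *Let $A=A_1\cdots A_T$ be a product of $b$-block matrices over any field, each with at most $N$ rows and at most $N$ columns. For $0<\varepsilon\le1$, define $\alpha\in(0,1/2)$ and $\delta$ by*

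$$
H(\alpha)=\frac{\varepsilon}{18T},\qquad \delta=\frac{\varepsilon\alpha^2}8.
$$

*Then $A=L+S$, where*

$$
\operatorname{rank}L\le\frac{768\,T}{\varepsilon}N^{1-\delta},\qquad S\text{ is }bN^\varepsilon\text{-sparse}.
$$

*Over $\mathbb R$ or $\mathbb C$, the same decomposition satisfies $\|S\|_2\le N^\varepsilon\prod_t\|A_t\|_2$.*

*Proof* We may assume $1\le b\le N$. If $N^{\varepsilon/4}<2$, then $N^\delta<2$, and $S=0$ is sufficient. Assume therefore that $N^{\varepsilon/4}\ge2$, which implies $N\ge16$.

*Parameters.* Let $q=2^w$ be the largest power of two not exceeding $N^{\varepsilon/4}$. Since $q^2\ge2q>N^{\varepsilon/4}$, we have $q\ge N^{\varepsilon/8}$. Let $M$ be the power of two with $4N\le M<8N$. Choose the largest integer $\ell\ge0$ such that

$$
B:=M/q^\ell\ge\max(2b,q).
$$

Then $B$ is a power of two divisible by $q$, and

$$
B<q\max(2b,q)\le bN^{\varepsilon/2},\qquad q^\ell<4N\le N^{3/2},\qquad \ell\le12/\varepsilon. \tag{2}
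$$

*Equal blocks.* Pad all factors with zeros to order $M$. Define the size of a block of $A_t$ as the larger of its two dimensions. Each size is at most $B/2$, and the sizes sum to at most $2N$.

Put the blocks one by one into bins of capacity $B$, opening a new bin whenever the next block does not fit. Every bin except the last is more than half full, so at most $\lceil4N/B\rceil\le q^\ell$ bins are used. Fill the bins with zero rows and columns, and add zero bins if necessary. The padded product takes the form

$$
P_0G_1P_1G_2\cdots G_TP_T, \tag{3}
$$

where the $P_t$ are permutation matrices and each $G_t$ is block-diagonal with $q^\ell$ blocks of order $B$. In the real or complex case, $\|G_t\|_2=\|A_t\|_2$.

*Workspace.* Identify the indices with tuples $(z_0,z_1,\dots,z_\ell)$. The strings $z_1,\dots,z_\ell\in\{0,1\}^w$ specify a group of $B$ indices, and

$$
z_0=(u,z')\in\{0,1\}^w\times\{1,\dots,B/q\}
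$$

specifies a position in the group. Call a matrix *local* if it is block-diagonal for this grouping. The $G_t$ are local, and so is any permutation that changes only $z_0$.

For $1\le i\le\ell$, let $\Pi^{(i)}$ exchange $u$ and $z_i$. If a permutation $Q$ changes only $z_i$, then $Q'=\Pi^{(i)}Q\Pi^{(i)}$ changes only $u$. Hence $Q=\Pi^{(i)}Q'\Pi^{(i)}$ with a local $Q'$.

Apply Lemma 2.2 and this identity to $P_1,\dots,P_{T-1}$. The part of (3) between $P_0$ and $P_T$ becomes a product of the $G_t$, of local permutation matrices, and of at most $4\ell T$ matrices $\Pi^{(i)}$.

*Replacement.* Each $\Pi^{(i)}$ is $\Pi_q\otimes I$, with $\Pi_q$ acting on $(u,z_i)$. Replace it by $Z_q\otimes I$ from Lemma 3.1. Denote the resulting product, including $P_0$ and $P_T$, by $S$.

One replacement changes a factor by a matrix of rank at most

$$
2q^{2-\alpha^2}\cdot M/q^2\le16N^{1-\delta}.
$$

By Lemma 2.1 and (2), the difference between (3) and $S$ has rank at most

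$$
4\ell T\cdot16N^{1-\delta}\le768\,T\varepsilon^{-1}N^{1-\delta}.
$$

Local matrices have block degree at most one, and each $Z_q\otimes I$ has block degree at most $q^{H(\alpha)}$. The block degree of $P_0^{-1}SP_T^{-1}$ is therefore at most

$$
q^{4\ell TH(\alpha)}\le N^{6TH(\alpha)}=N^{\varepsilon/3}.
$$

Consequently, each row and column of $S$ has at most $BN^{\varepsilon/3}\le bN^\varepsilon$ nonzero elements. In the real or complex case,

$$
\|S\|_2\le q^{12\ell TH(\alpha)}\prod_t\|A_t\|_2\le N^\varepsilon\prod_t\|A_t\|_2.
$$

Removing the padding preserves all three bounds. □

The exponent satisfies $\delta\ge c\,\varepsilon^3/(T\log(2T/\varepsilon))^2$ with an absolute constant $c>0$. For fixed $\varepsilon$, the rank bound thus remains $o(N)$ even for $T\le(\log N)^{0.49}$.

### 3.3 Lower bounds

The factor $b$ in the sparsity bound is necessary, and a power saving in the rank can force polynomial growth of $\|S\|_2$. The first argument counts the parameters of a sparse low-rank matrix through its row and column bases, as in [17].

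**Lemma 3.2** (Sharpness) *Let $A=L+S$ be a $(\rho,s)$-decomposition of a complex matrix of order $N$.*

* *(a) If $A$ is block-diagonal with blocks of order $b$ whose elements are algebraically independent over $\mathbb Q$, and $\rho\le N/4$, then $s\ge b/3$.*
* *(b) If $A$ is unitary with all elements of modulus $N^{-1/2}$, and $s\le N/2$, then $\|S\|_2\ge\sqrt{N/(2\rho)}-1$.*

*Proof* (a) The matrix $L=A-S$ is $(b+s)$-sparse. By the skeleton decomposition, it is a rational function of at most $\rho$ of its rows and $\rho$ of its columns. Hence the elements of $A$ lie in a field generated by at most $2\rho(b+s)+Ns$ numbers. Comparing transcendence degrees gives $Nb\le N(b+s)/2+Ns$, so $s\ge b/3$.

(b) The matrices $L$ and $A$ agree in at least half of their elements. Thus $\rho\|L\|_2^2\ge\|L\|_F^2\ge N/2$, and $\|S\|_2\ge\|L\|_2-1$. □

## 4 Matrices with low-rank blocks

### 4.1 One level of blocks

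A matrix that consists of $q\times q$ blocks of rank $r$ can have rank $rq^2$. A polynomially smaller rank is sufficient to match all but a polynomially small fraction of its elements.

**Theorem 4.1** (Completion of low-rank blocks) *Let $q\ge2$ be a power of two. Let a matrix $A$ over any field be divided into $q$ block rows and $q$ block columns of arbitrary sizes, with all blocks of rank at most $r$. For every $0<\alpha\le1/2$, there is a matrix $L$ with*

$$
\operatorname{rank}L\le2r\,q^{2H((1-\alpha)/2)}
$$

*that differs from $A$ in at most a fraction $q^{H(\alpha)-1}$ of the elements.*

*Proof* Label the block rows and block columns by bit strings, and write the blocks as $A_{vu}=\sum_{a=1}^r f^a_{vu}(g^a_{vu})^T$.

Let the column $(u,v)$ of a matrix $F_a$ be $f^a_{vu}$, placed in group $v$ and extended by zeros. Let the column $(v,u)$ of $G_a$ be $g^a_{vu}$, placed in group $u$. Then $A=\sum_aF_a\Pi_qG_a^T$. Put

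$$
L=\sum_aF_a(\Pi_q-Z_q)G_a^T.
$$

Lemma 3.1 gives the rank bound. The block $(v,v')$ of $A-L=\sum_aF_aZ_qG_a^T$ vanishes whenever the block $(v,v')$ of $Z_q$ does.

Now choose the labelling of the block columns uniformly at random. Each element of $A$ corresponds to a nonzero block of $Z_q$ with probability at most $q^{H(\alpha)-1}$. Some labelling therefore attains the stated fraction. □

### 4.2 Butterfly matrices

Let $N=p^n$, $p\ge2$, and index the rows and columns by strings of length $n$ over an alphabet of $p$ letters. A *cluster of level $l$* consists of all strings with a given prefix of length $l$. The next definition is the complementary low-rank property of [6].

**Definition 4.1** Let $r\ge1$. A complex matrix of order $N$ is an *$(r,e)$-butterfly* if, for every $0\le l\le n$, each submatrix formed by a row cluster of level $l$ and a column cluster of level $n-l$ is within $e$ of a matrix of rank at most $r$.

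The usual butterfly factorization [4, 6] is needed with a bounded number of factors and with an error estimate.

**Lemma 4.1** (Butterfly factorization) *For every integer $m\ge1$, an $(r,e)$-butterfly $A$ is within $(r+1)^me$ of a product of $m+1$ matrices with the following properties. Each is a $b$-block matrix with $b=rp^{\lceil n/m\rceil}$ and has at most $rN$ rows and columns. The product of their spectral norms is at most $r^{m+1}N\|A\|_C$.*

*Proof* Choose levels $0=l_0\le\dots\le l_m=n$ with steps at most $\lceil n/m\rceil$. At stage $t$ there are $N$ pairs $(I,J)$, where $I$ is a row cluster of level $l_t$ and $J$ is a column cluster of level $n-l_t$.

For $t<m$, apply Lemma 2.3 to each submatrix $A_{I,J}$ and obtain rows $R(I,J)\subset I$ and a matrix $W_{IJ}$. For $t=m$, the cluster $I$ is a single row, and we put $R(I,J)=I$.

Given a vector $x$, we compute approximations $y_{IJ}$ to $A_{R(I,J),J}\,x_J$. At stage $0$, each $J$ is a single column, and these vectors are computed exactly. This is a linear map with blocks of size at most $r\times1$ and norm at most $r\|A\|_C$.

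For a pair $(I',J')$ of stage $t\ge1$, let $I\supset I'$ be the cluster of level $l_{t-1}$. Put

$$
y_{I'J'}=\sum_{J\subset J'}\big(W_{IJ}\,y_{IJ}\big)_{R(I',J')}, \tag{4}
$$

where $J$ runs over the column clusters of stage $t-1$.

For fixed $(I,J')$, formula (4) maps $k_t=p^{l_t-l_{t-1}}$ vectors of length at most $r$ to $k_t$ such vectors. Different pairs $(I,J')$ have disjoint inputs and disjoint outputs. The transition is therefore an $rk_t$-block matrix with elements of modulus at most one, and its norm is at most $rk_t$. Since $\prod_tk_t=N$, the bound on the norms follows. The vectors of the last stage form the approximation to $Ax$.

To bound the error, write $y_{IJ}=Y_{IJ}x_J$. Let $e_t$ be the largest value of $\|Y_{IJ}-A_{R(I,J),J}\|_C$ at stage $t$. Each column of $Y_{I'J'}$ comes from only one term of (4), so

$$
e_0=0,\qquad e_t\le re_{t-1}+(r+1)e.
$$

This gives $e_m\le(r+1)^me$. □

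**Theorem 4.2** (Butterfly matrices) *For every $0<\varepsilon\le1$ there are $\delta>0$ and $c$, depending only on $\varepsilon$, with the following property. Every $(r,e)$-butterfly $A$ of order $N=p^n$ is within $(r+1)^ce$ of a matrix that has a*

$$
\big(c\,rN^{1-\delta},\ p\,r^2N^\varepsilon\big)\text{-decomposition}
$$

*with $\|S\|_2\le r^cN^{1+\varepsilon}\|A\|_C$. For $e=0$, the rank and sparsity bounds hold over every field.*

*Proof* Use Lemma 4.1 with $m=\lceil2/\varepsilon\rceil$, so that $b\le rpN^{\varepsilon/2}$. Then apply Theorem 3.1 with $T=m+1$, order $rN$ and exponent $\varepsilon/2$. Over an arbitrary field with $e=0$, replace Lemma 2.3 by the choice of a row basis. □

## 5 Application to integral equations

### 5.1 Smooth oscillatory kernels

Consider a kernel

$$
K(x,y)=a(x,y)\,e^{i\kappa\Phi(x,y)},\qquad x,y\in[0,1]^\nu,
$$

where $a$ and $\Phi$ are infinitely differentiable, and $\Phi$ and $\kappa$ are real. No nondegeneracy of the phase is assumed.

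In this subsection, the constants in $O(\cdot)$ may depend on $\nu$, on the chosen exponents and approximation orders, and on bounds for finitely many derivatives of $a$ and $\Phi$. They do not depend on $N$, on $\kappa$ or on the points. The first lemma is a version of the standard estimate behind butterfly algorithms [5].

**Lemma 5.1** (Local rank) *Let $\tau\ge1$, and let $d\ge1$ be an integer. Let $P,Q\subset[0,1]^\nu$ be cubes whose sides satisfy*

$$
|\kappa|h_Ph_Q\le1/\tau,\qquad\min(h_P,h_Q)\le1/\tau.
$$

*Then on $P\times Q$ the kernel is a sum of at most $d^\nu$ products $f(x)g(y)$, up to an error $O(\tau^{-d})$.*

*Proof* By symmetry, assume $h_Q\le1/\tau$. Fix $x_0\in P$ and write $y=y_0+h_Qv$, $v\in[0,1]^\nu$. Then

$$
K(x,y)=e^{i\kappa\Phi(x_0,y)}g_x(v),\qquad
g_x(v)=a(x,y)\,e^{i\kappa(\Phi(x,y)-\Phi(x_0,y))}.
$$

For $j\ge1$, the derivatives of order $j$ in $v$ of the last exponent are $O(|\kappa|h_Ph_Q^j)=O(\tau^{-j})$. Those of $a$ are also $O(\tau^{-j})$. By the product and chain rules, the derivatives of $g_x$ of order $d$ are $O(\tau^{-d})$. Replace $g_x$ by its Taylor polynomial of degree $d-1$ in $v$, which has at most $d^\nu$ terms. □

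**Theorem 5.1** (Oscillatory kernels) *Let $|\kappa|\le N^{1/\nu}$, and let $A=(K(x_i,y_j))_{i,j=1}^N$ for arbitrary points $x_i,y_j\in[0,1]^\nu$. Fix $D>0$.*

* *(a) For every $0<\varepsilon\le1$ there is $\delta>0$, depending only on $\varepsilon$, such that $A$ is within $O(N^{-D})$ of a matrix with an $(O(N^{1-\delta}),O(N^\varepsilon))$-decomposition. Its sparse part satisfies $\|S\|_2=O(N^{1+\varepsilon})$.*
* *(b) The matrix $A$ is within $O(N^{-D})$ of a sum $L+S$, where $\operatorname{rank}L=O(N^{0.94})$ and $S$ has $O(N^{1.94})$ nonzero elements.*

*Proof* Assume $N\ge2$. In both parts we choose $0<\eta<1$, put $\tau=N^{\eta/\nu}$, and fix an integer $d\ge D\nu/\eta$. Then $\tau^{-d}\le N^{-D}$.

(a) Let $\delta_0$ be the exponent given by Theorem 4.2 for $\varepsilon/8$, and take $\eta=\min(\delta_0/2,\varepsilon/8)$. Let $2^n$ be the least power of two that is at least $\max(d,\tau N^{1/\nu})$, and put $h=2^{-n}$. Let $A_0$ be the kernel matrix on the grid $\{0,h,\dots,1-h\}^\nu$. Its order is $M=O(N^{1+\eta})$.

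Use dyadic cubes as clusters, with $p=2^\nu$. The sides of two cubes of complementary levels have product $h$, and the smaller side is at most $\sqrt h\le1/\tau$. Also $|\kappa|h\le1/\tau$. By Lemma 5.1, $A_0$ is a $(d^\nu,O(N^{-D}))$-butterfly. By Theorem 4.2, it is within $O(N^{-D})$ of $L_0+S_0$, where

$$
\operatorname{rank}L_0=O(N^{1-\delta_0/2}),\qquad
S_0\text{ is }O(N^{\varepsilon/4})\text{-sparse},\qquad
\|S_0\|_2=O(N^{1+\varepsilon/2}).
$$

It remains to pass from the grid to the given points. The derivatives of $K$ of order $d$ are $O(N^{d/\nu})$. Tensor product Lagrange interpolation on the $d$ nearest nodes in each variable therefore has error $O((hN^{1/\nu})^d)=O(N^{-D})$.

Thus $A$ is within $O(N^{-D})$ of $XA_0Y^T$, where each row of $X$ and $Y$ has at most $d^\nu$ nonzero elements, all of size $O(1)$. It follows that $A$ is also within $O(N^{-D})$ of $X(L_0+S_0)Y^T$.

Only $O(N^{1-\varepsilon/4})$ columns of $X$ or $Y$ have more than $N^{\varepsilon/4}$ nonzero elements. Set these columns to zero. The resulting matrices $X',Y'$ are $O(N^{\varepsilon/4})$-sparse and have spectral norm $O(N^{\varepsilon/4})$. Hence $S=X'S_0Y'^T$ has the required sparsity and norm. By Lemma 2.1,

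$$
\operatorname{rank}\big(X(L_0+S_0)Y^T-S\big)=O(N^{1-\delta_0/2}+N^{1-\varepsilon/4}).
$$

(b) Take $\eta=0.001$. Divide $[0,1]^\nu$ into cubes of side $h$, the largest power of $1/2$ not exceeding $(\tau N^{1/\nu})^{-1/2}$. Their number $q$ is a power of two, and

$$
N^{(1+\eta)/2}\le q\le2^\nu N^{(1+\eta)/2}.
$$

By Lemma 5.1, $A$ is within $O(N^{-D})$ of a matrix with $q\times q$ blocks of rank at most $d^\nu$. Apply Theorem 4.1 with $\alpha=0.295$, for which

$$
H(\alpha)<0.876,\qquad H((1-\alpha)/2)<0.937.
$$

The rank is $O(N^{1.001\cdot0.937})=O(N^{0.94})$. The number of changed elements is at most $N^2q^{-0.124}\le N^{1.938}$. □

### 5.2 The Helmholtz kernel on a surface

The integral operators in [1] are built from the kernel

$$
G_k(x,y)=-\frac{e^{-ik|x-y|}}{4\pi|x-y|}.
$$

Theorem 5.1 applies directly to its restriction to two separated smooth patches, which is the setting of the non-neighbour blocks compressed in [1]. The whole matrix, including the singular part, can be treated as well.

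Let $\Gamma\subset\mathbb R^3$ be a finite union of patches $\gamma([0,1]^2)$, where each map $\gamma$ is infinitely differentiable and bi-Lipschitz. Let $x_1,\dots,x_N\in\Gamma$, and assume that every ball of radius $N^{-1/2}$ contains at most $c_0$ of these points.

Let $A_{ij}=G_k(x_i,x_j)$ whenever $|x_i-x_j|\ge c_0N^{-1/2}$. The other elements may be arbitrary, which allows any local treatment of the singularity. The constants below depend on $\Gamma$, $c_0$, $D$ and $\varepsilon$.

**Theorem 5.2** (Helmholtz matrices) *Under these assumptions, let $k$ be real with $|k|\le\sqrt N$, and fix $D>0$.*

* *(a) For every $0<\varepsilon<1$ there is $\delta'>0$, depending only on $\varepsilon$, such that $A$ is within $O(N^{-D})$ of a matrix with an $(O(N^{1-\delta'}),O(N^\varepsilon))$-decomposition.*
* *(b) The matrix $A$ is within $O(N^{-D})$ of a sum $L+S$, where $\operatorname{rank}L=O(N^{0.95})$ and $S$ has $O(N^{1.95})$ nonzero elements.*

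*Proof* The arbitrary elements occupy $O(1)$ positions in each row and column, so they can be corrected at the end through $S$. Assign each point to one patch. It is sufficient to treat the submatrix of two patches $\gamma,\gamma'$, which may coincide.

Fix $0<\theta<1$ and put $h_0=N^{(\theta-1)/2}$. Call a pair $(P,Q)$ of dyadic squares of side $h$ *far* if $\operatorname{dist}(\gamma(P),\gamma'(Q))\ge h$. Start from the pair of unit squares. Whenever a pair is not far and $h>h_0$, split it into 16 pairs of side $h/2$. Assign each boundary point to one square. The final pairs partition the submatrix, and their sides exceed $h_0/2$.

Every pair of side $h$ that occurs has images at distance $O(h)$, because it is the initial pair or its parent was not far. By the bi-Lipschitz property, each square belongs to $O(1)$ such pairs. There are thus $O(h^{-2})$ pairs of side $h$. Each square contains at most $n_h=\lceil c_1Nh^2\rceil$ points, for a constant $c_1\ge1$.

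The final pairs that are not far have side at most $h_0$. Together they form an $O(N^\theta)$-sparse matrix, which is put into $S$.

For a far pair with lower left corners $z_P,z_Q$, put

$$
\Phi(u,v)=h^{-1}\big|\gamma(z_P+hu)-\gamma'(z_Q+hv)\big|,\qquad u,v\in[0,1]^2.
$$

Then $1\le\Phi=O(1)$, and the derivatives of $\Phi$ of each order are bounded uniformly over all far pairs. In these variables,

$$
G_k=-\frac1h\cdot\frac{e^{-ikh\Phi}}{4\pi\Phi},\qquad |kh|\le\sqrt{n_h}.
$$

Apply Theorem 5.1 with $\nu=2$, order $n_h$ and accuracy exponent $(D+1)/\theta$, adding dummy points if necessary. Since $n_h\ge N^\theta/4$ and $h^{-1}\le2\sqrt N$, the error in each block is $O(N^{-D})$. It remains to add the low-rank parts and the sparse parts of all blocks.

For (a), take $\theta=\varepsilon$ and use Theorem 5.1(a). The sums over dyadic $h$ are geometric. The total rank is

$$
\sum_hO(h^{-2}n_h^{1-\delta})=O(N^{1-\varepsilon\delta}),
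$$

and each row and column has $O(N^\varepsilon)+\sum_hO(n_h^\varepsilon)=O(N^\varepsilon)$ nonzero elements.

For (b), take $\theta=0.95$ and use Theorem 5.1(b). The total rank is $O(N^{1-0.06\cdot0.95})=O(N^{0.95})$. The number of nonzero elements is

$$
O(N^{1.95})+\sum_hO(h^{-2}n_h^{1.94})=O(N^{1.95}).\qquad\square
$$

## 6 Discussion

The low-rank plus sparse format gives a power saving in storage for the wave matrices considered here, even with a fixed number of points per wavelength. The saving comes from the butterfly structure alone. Translation invariance, a regular grid and flat geometry are not needed.

The bounds are asymptotic and the savings in the exponents are small. A butterfly factorization itself is a much more economical representation. The theorems do not account for the compression ratios measured in [1], and they do not show that the twin completion algorithm finds these decompositions. By Lemma 3.2(b), a method that attains a power saving for the Fourier matrix must allow $L$ and $S$ to be polynomially larger in norm than their sum.

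Two questions are left open. The first is the smallest storage exponent in Theorem 5.1(b). The second is whether Theorem 3.1 extends from $b$-block factors to arbitrary $b$-sparse factors.
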